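# Optimal Control Problems with Shared Mixed Constraints: A Threshold for Bounded Duality Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study $N$ nonconvex, possibly nonsmooth control systems with free right endpoints, coupled by $m$ inequality mixed constraints on the sum of their outputs. The dynamics and outputs are uniformly bounded, Lipschitz in the state and $\alpha$-Hölder in time, and the costs are uniformly Lipschitz. An interiority condition holds with a margin proportional to $N$. For $m=1$ and $\alpha>2/3$ we prove that the Lagrangian duality gap is bounded independently of $N$, although the constraint is imposed at a continuum of times. This gives an approximate maximum principle with no convexity or rank assumption. More generally, with $\nu=1/\alpha+m/2$, the worst-case gap is bounded if $\nu<2$, at most polylogarithmic if $\nu=2$, and at least of order $N^{1/2-1/\nu}$ if $\nu>2$. For $m\le2$ this exponent is exact.

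## I. INTRODUCTION

In power systems, economics and process engineering, a mixed constraint often describes a resource shared by many units. One would like its multiplier to act as a price, so that each unit can be optimized separately. Without convexity no such price need exist. The duality gap measures how far the best price falls short.

De Pinho and Silva [1] give a weak maximum principle for regular nonsmooth mixed constraints under a convexity assumption. They propose that, for a single constraint, interiority can take the place of convexity. Their outline passes to a problem in which the constraint holds only on average. Averaging, however, can lower the value. For the cost $-\int_0^1u^3dt$ and the constraint $u\le0$, the control $u=0$ is optimal, yet mixing $\delta$ and $-\delta/2$ with weights $1/3$ and $2/3$ has mean zero and cost $-\delta^3/4$. Necessary conditions without convexity have been obtained by other routes ([2], [3], [4]). They do not provide a price that replaces the constraint; for such a rule under convexity, see [5].

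With finitely many scalar constraints, the Shapley–Folkman theorem [6] bounds the gap independently of the number $N$ of units. This is due to Aubin and Ekeland [7]; see [8]–[11] for applications and refinements. Their bound grows with the number of constraints and gives no control in continuous time. In infinite dimensions, independent randomization gives errors of order $\sqrt N$ [12]. Bonnans et al. [13] obtain a relative gap $O(1/N)$ in Hilbert space, but for a coupling cost with Lipschitz gradient, which excludes a hard constraint.

Here we show that one constraint and uniform interiority do replace convexity, up to an error independent of $N$, if the data are Hölder in time with exponent above $2/3$. We also show that the number of constraints matters: with three constraints the conclusion fails for Lipschitz data. We consider problem (P):

$$
\begin{array}{l}
\text{Minimize } J=\sum_{i=1}^N l_i(x_i(0),x_i(1))\ \text{ subject to}\\[2pt]
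\dot x_i(t)=f_i(t,x_i(t),u_i(t)),\quad u_i(t)\in U_i\quad\text{a.e. }t\in[0,1],\\[2pt]
x_i(0)\in X_i,\qquad i=1,\dots,N,\\[2pt]
G(t):=\sum_{i=1}^N g_i(t,x_i(t),u_i(t))\le b(t)\quad\text{a.e. }t\in[0,1].
\end{array}
$$

The functions $g_i$ and $b$ take values in $\mathbb R^m$. The states and controls have arbitrary finite dimensions. Running costs may be included as extra states.

A *process* consists of absolutely continuous $x_i$ and measurable $u_i$ satisfying all constraints except possibly the last. It is *admissible* if it also satisfies the last. Let $\mathcal A\subset\mathbb R\times L^1$ be the set of pairs $(J,G)$ generated by processes. For $r\in L^\infty$ with $r\ge0$, set

$$D(r)=\inf_{(J,G)\in\mathcal A}\Big\{J+\int_0^1 r\cdot(G-b)\,dt\Big\}.\tag{1}$$

This infimum splits into $N$ independent problems, and $D(r)\le\inf(P)$. The *duality gap* is $\operatorname{gap}(P)=\inf(P)-\sup_{r\ge0}D(r)$.

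## II. PRELIMINARIES

Vector inequalities are read componentwise, $\mathbf 1=(1,\dots,1)$ and $a^+=\max\{a,0\}$. We write $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ for the Euclidean, sum and maximum norms, and $\|\cdot\|_1$ for the $L^1$ norm. The $e_j$ are coordinate vectors and $\mathbb B$ is the closed unit ball. The limiting normal cone $N_X$ and subdifferential $\partial$ are as in [14].

The letters $C,c$ denote positive constants that may change from line to line; numbered constants are fixed. They depend only on $m$ and on the parameters $\alpha,L,\kappa$ of those hypotheses of Section IV that are in force. In particular, they never depend on $N$ or on the state and control dimensions.

## III. AUXILIARY RESULTS

We use two classical results. The second combines Birkhoff's theorem with linear programming duality.

**Proposition 3.1** (minimax [15]): *Let $X$ be a nonempty compact convex subset of a Hausdorff locally convex space and $Y$ a nonempty convex set. If $F:X\times Y\to\mathbb R$ is concave and upper semicontinuous in $x$ and convex in $y$, then $\max_X\inf_YF=\inf_Y\max_XF$.*

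**Proposition 3.2:** *For a square matrix $a$, the minimum of $\sum\pi(t,s)a(t,s)$ over doubly stochastic $\pi$ is attained at a permutation $\sigma$. There are numbers $\beta(s)$ such that $\sigma(t)$ minimizes $s\mapsto a(t,s)-\beta(s)$ for every $t$.*

The next lemma is a form of the Shapley–Folkman theorem.

**Lemma 3.3:** *Let $w_i$ be probability vectors on finite sets $S_i$, $i\le N$, and let $a_i:S_i\to\mathbb R^k$ satisfy $|a_i|\le M$. There is a random vector $(s_1,\dots,s_N)$ with marginals $w_i$ such that, surely,*
$$\Big|\sum_ia_i(s_i)-\sum_i\mathbb Ea_i(s_i)\Big|\le2kM.$$

*Proof.* The families of probability vectors with the same total mean as $(w_i)$ form a polytope defined by $N+k$ equations and nonnegativity. A vertex has at most $N+k$ positive entries, so at most $k$ of its members are not point masses. Write $(w_i)$ as a mixture of vertices. Draw a vertex, and then draw each $s_i$ from it. ∎

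**Lemma 3.4:** *Let $\xi$ be uniform on $\{\pm1\}^n$, $n\ge3$. For $a\in\mathbb R^n$, any function $Y(\xi)\ge0$ and any orthogonal projection $\Pi$,*
$$\mathbb E\,|a\cdot\xi|Y\le|a|\big(3\sqrt{\log n}\,\mathbb EY+2n^{-2}\max Y\big),\qquad \mathbb E|\Pi\xi|_\infty\le4\sqrt{\log n}.$$

*Proof.* By Hoeffding's inequality, the event $|a\cdot\xi|>3|a|\sqrt{\log n}$ has probability at most $2n^{-4}$. For the first bound, apply Cauchy–Schwarz on this event. For the second, take a union bound over the rows of $\Pi$ and use $|\Pi\xi|\le\sqrt n$. ∎

## IV. MAIN RESULT

### A. Hypotheses

The hypotheses involve parameters $L\ge1$, $\alpha\in(0,1]$ and $\kappa>0$.

**(H1)** The sets $U_i,X_i$ are nonempty and compact, $f_i,g_i$ are continuous, and $b\in L^\infty$.

**(H2)** Each $l_i$ is $L$-Lipschitz. For $\phi=f_i$ and $\phi=g_i$, all $t,t',x,x'$ and all $u\in U_i$,
$$|\phi(t,x,u)|\le L,\qquad|\phi(t,x,u)-\phi(t',x',u)|\le L\big(|t-t'|^\alpha+|x-x'|\big).$$

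**(INT)** For almost every $t$ and all $x_1,\dots,x_N$, there are $u_i\in U_i$ with $\sum_ig_i(t,x_i,u_i)\le b(t)-\kappa N\mathbf 1$.

INT is a uniform version of the interiority condition of [1]. No differentiability or rank condition is imposed, and the control sets may be finite.

Put $\nu=1/\alpha+m/2$ and $\bar\nu=1/\alpha+\max\{m/2,\,m-1\}$, so that $\bar\nu=\nu$ for $m\le2$. Define

$$R(N)=\begin{cases}1,&\bar\nu<2,\\ N^{1/2-1/\bar\nu}\log^6(N+2),&\bar\nu\ge2.\end{cases}\tag{2}$$

### B. Near convexity and the duality gap

Our main result is a Shapley–Folkman theorem in $L^1$ for the outputs of control systems.

**Theorem 4.1:** *Assume H1 and H2. For every $(J_0,G_0)\in\operatorname{co}\mathcal A$ and $K\ge1$ there is $(J,G)\in\mathcal A$ with*
$$J+K\|G-G_0\|_1\le J_0+CKR(N).\tag{3}$$

Under interiority the constraint can be met exactly.

**Theorem 4.2:** *Assume H1, H2 and INT. Then (P) has admissible processes, and there is a measurable $r$ with $0\le r\le C\mathbf 1$ and*
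$$D(r)\le\inf(P)\le D(r)+CR(N).\tag{4}$$

**Theorem 4.3:** *Let $\nu>2$. There are $L$ and $c>0$, depending only on $m,\alpha$, such that for every $N$ some problem satisfies H1, H2, INT with $\kappa=1$, and*
$$\operatorname{gap}(P)\ge cN^{1/2-1/\nu}.$$
*If $b\equiv0$ is also required, a gap of at least $cN^{(1/2-1/\nu)/4}$ occurs for infinitely many $N$.*

For Lipschitz data ($\alpha=1$) the results are as follows.

| Constraints | Worst-case gap |
|---|---|
| $m=1$ | bounded |
| $m=2$ | $O(\log^6N)$ |
| $m\ge3$ | between $cN^{(m-2)/(2m+4)}$ and $CN^{(m-2)/(2m)}\log^6(N+2)$ |

We do not determine the exact exponent for $m\ge3$. Nor do we decide whether the gap is bounded in the two critical cases $(m,\alpha)=(1,2/3)$ and $(2,1)$.

### C. Scalar valued mixed constraints

For $m=1$, set $H_i(t,x,p,u)=p\cdot f_i(t,x,u)-r(t)g_i(t,x,u)$, with $r$ from Theorem 4.2.

**Corollary 4.4:** *Assume H1, H2 and INT, with $m=1$ and $\alpha>2/3$. Let $(\bar x,\bar u)$ be admissible, with cost at most $\inf(P)+1$ and output $\bar G$. Let $\varepsilon_i$ be the amount by which $l_i+\int rg_i\,dt$ at $(\bar x_i,\bar u_i)$ exceeds its infimum over the processes of the $i$th system. Then*
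$$\sum_i\varepsilon_i+\int_0^1r\,(b-\bar G)\,dt\le C.\tag{5}$$
*Moreover, each system has a process $(x_i,u_i)$ and an absolutely continuous $p_i$ such that*
$$|x_i(0)-\bar x_i(0)|+\operatorname{meas}\{u_i\ne\bar u_i\}\le\sqrt{\varepsilon_i},$$
$$-\dot p_i\in\operatorname{co}\partial_xH_i(t,x_i,p_i,u_i),\qquad H_i(t,x_i,p_i,u_i)\ge\max_{u\in U_i}H_i(t,x_i,p_i,u)-\sqrt{\varepsilon_i}\quad\text{a.e.},$$
$$(p_i(0),-p_i(1))\in\partial l_i(x_i(0),x_i(1))+\big(N_{X_i}(x_i(0))+\sqrt{\varepsilon_i}\,\mathbb B\big)\times\{0\}.$$

Thus, however large $N$ is, all but $C/\varepsilon$ of the systems are $\varepsilon$-optimal at one common price.

## V. PROOFS OF THEOREMS 4.2 AND 4.3

### A. Theorem 4.2 and its corollary

**Step 1: Removal of constraint violations.** For a process $(x,u)$, let $v(t)=\sum_{k=1}^m(G(t)-b(t))_k^+$ and $V=1+\int v\,dt$. We show that, for a constant $K\ge1$,
$$\inf(P)\le J+KV.\tag{6}$$
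Put $M(t)=aVe^{at}$, with $a$ to be chosen.

Suppose first that $M(1)\le\kappa N$. By INT and measurable selection there is a control $u^0$ with
$$G^0(t):=\sum_ig_i(t,x_i(t),u_i^0(t))\le b(t)-\kappa N\mathbf 1.$$
The function $\theta=(v+M)/(v+\kappa N)$ takes values in $[0,1]$, and $(1-\theta)G+\theta G^0\le b-M\mathbf 1$.

At each $t$, apply Lemma 3.3 in $\mathbb R^{m+1}$ to the vectors $(g_i(t,x_i,u_i),0)$ and $(g_i(t,x_i,u_i^0),1)$, with weights $1-\theta$ and $\theta$. With $c_0=4(m+1)L$, we get a set $S(t)$ of at most $\theta N+c_0$ indices. Switching these to $u_i^0$ gives output at most $b-(M-c_0)\mathbf 1$ at the old states. Choosing the first suitable set in a fixed list makes $S$ measurable.

Let $\tilde x$ be the trajectory of the switched controls from $x(0)$. Since $\theta N\le(v+M)/\kappa$, Gronwall's inequality gives
$$c_0+L\sum_i|\tilde x_i(t)-x_i(t)|\le c_0+2L^2e^L\int_0^t|S(\tau)|\,d\tau\le c_1\big(V+M(t)/a\big),$$
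with $c_1$ independent of $a$. Take $a=2c_1$. The right side is then at most $M(t)$. Hence the new process is admissible and costs at most $J+M(1)$.

Suppose next that $M(1)>\kappa N$. Split $[0,1]$ into intervals of length at most $\kappa/L^2$. Starting from $x(0)$, use on each interval a control given by INT for the state at its left endpoint. The motion of the state changes each $g_i$ by at most $\kappa$, so the process is admissible. Its cost is at most $J+2L^2N\le J+2L^2M(1)/\kappa$. This proves (6).

**Step 2: Duality.** Proposition 3.1, in the weak* topology, gives $r$ with $0\le r\le K\mathbf 1$ and
$$D(r)=\inf_{(J_0,G_0)\in\operatorname{co}\mathcal A}\Big\{J_0+K\int_0^1\sum_k(G_0-b)_k^+\,dt\Big\}.$$
For any such $(J_0,G_0)$, apply Theorem 4.1 with $K\sqrt m$ in place of $K$, and then (6). The expression in braces is therefore at least $\inf(P)-CR(N)$. This proves Theorem 4.2.

**Step 3: The corollary.** The left side of (5) equals the cost of $(\bar x,\bar u)$ minus $D(r)$, so (5) follows from (4).

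The rest is Ekeland's argument [16]. The pairs $(x_i(0),u_i)$ form a complete metric space under $|x_i(0)-x_i'(0)|+\operatorname{meas}\{u_i\ne u_i'\}$, on which $l_i+\int rg_i\,dt$ is continuous. The variational principle gives a process within $\sqrt{\varepsilon_i}$ of $(\bar x_i,\bar u_i)$ that minimizes this functional plus $\sqrt{\varepsilon_i}$ times the distance to that process. This problem has no mixed constraint. The stated conditions are its nonsmooth maximum principle [14, Thm. 6.2.1], which is normal because the right endpoint is free. ∎

### B. Theorem 4.3

**Step 1: The example.** Let $q$ be the least positive integer with $q^{2\nu}\ge128N$. Put
$$\delta=1/q,\qquad T=\lceil q^{2/\alpha}\rceil,\qquad Z=[1,2)^m\cap\delta\mathbb Z^m.$$
The number $M$ of pairs $(k,z)\in\{1,\dots,T\}\times Z$ satisfies $128N\le M\le CN$.

There are signs $\sigma_i(k,z)$ such that, for every $s\in\{\pm1\}^N$,
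$$\Big|\sum_is_i\sigma_i(k,z)\Big|\ge\sqrt N/2\quad\text{for at least }M/8\text{ pairs}.\tag{7}$$
Indeed, choose them independently at random and fix $s$. By the Paley–Zygmund inequality, each pair succeeds with probability at least $3/16$. By Hoeffding's inequality, (7) fails with probability at most $e^{-M/128}<2^{-N}$. A union bound over $s$ proves the claim.

Let $\phi(t)=\frac14\operatorname{dist}(t,T^{-1}\mathbb Z)^\alpha$. Then $\phi\le\delta^2/4$ and $\int\phi\,dt\ge c\delta^2$. Let $k(t)$ number the $T$ consecutive intervals of length $1/T$. Split each into $q^m$ subintervals carrying equal parts of $\int\phi\,dt$, and let $z(t)$ run through $Z$ on them. Set $b(t)=Nz(t)$.

Every system has output $g_i=u$ and control set $\{0\}\cup\{z\pm\frac\delta4e_1:z\in Z\}$. Its state is $(s_i,y_i)$, with $s_i(0)\in\{\pm1\}$, $y_i(0)=0$ and cost $y_i(1)$. The dynamics are
$$\dot s_i=0,\qquad\dot y_i=\tfrac12|u-3\mathbf 1|^2-s_i\phi(t)\beta_i(t,u),$$
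where $\beta_i(t,0)=0$ and $\beta_i(t,z\pm\frac\delta4e_1)=\pm\sigma_i(k(t),z)$. In this formula $s_i$ is truncated to $[-1,1]$. Since $\phi$ vanishes where $k(t)$ jumps, H1 and H2 hold. The control $0$ gives INT with $\kappa=1$.

**Step 2: Its gap.** Write $z=z(t)$ and
$$\rho=3\mathbf 1-z\in[1,2]^m,\qquad a=\tfrac12|\rho|^2+\tfrac{\delta^2}{32}-\phi,\qquad u_i^*=z+\tfrac\delta4s_i\sigma_i(k(t),z)e_1.$$
Then $\dot y_i=a-\rho\cdot(u-z)+E_i$, where
$$E_i=\tfrac12|u-z|^2-\tfrac{\delta^2}{32}+\phi\,(1-s_i\beta_i)\ \ge\ \frac\phi\delta\,|u-u_i^*|.$$
To check this, note that $E_i=0$ at $u_i^*$ and $E_i=2\phi$ at $2z-u_i^*$. Every other control has $|u-z|\ge3\delta/4$, and so $E_i\ge\frac\delta4(|u-z|+\frac\delta4)$.

Use the controls $u_i^*$ once with all $s_i=1$ and once with all $s_i=-1$. Averaging shows that $(N\int a\,dt,\,b)\in\operatorname{co}\mathcal A$. Hence $D(r)\le N\int a\,dt$ for all $r\ge0$.

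For an admissible process, $w=Nz-\sum u_i\ge0$, so $\rho\cdot w\ge|w|$. Therefore
$$\sum_i\dot y_i-Na\ge|w|+\frac\phi\delta\sum_i|u_i-u_i^*|\ge\frac\phi4\Big|\sum_is_i\sigma_i(k(t),z(t))\Big|.\tag{8}$$
Integrating and using (7) gives $\operatorname{gap}(P)\ge c\delta^2\sqrt N\ge cN^{1/2-1/\nu}$.

**Step 3: A constant bound.** Take the example with $n$ systems. Choose $\tilde z$ with values in $[1,2]^m$ and Lipschitz constant at most $Cn^3$, equal to $z$ outside a set of measure $n^{-2}$. Set $b=0$. Add $n^4$ systems with control $u\in\{0,1\}$, output $-n^{-3}\tilde z(t)-u\mathbf 1$ and running cost $3mu$. The hypotheses hold with $N=n+n^4$ and $\kappa=1$.

Suppose that $\tilde z(t)=z(t)$ and that $j$ added systems use $u=1$. Then $w\ge-j\mathbf 1$, so $\rho\cdot w+3mj\ge|w|$. Thus (8), with $n$ in place of $N$, holds for the total running cost.

In the two averaged processes, use $u=0$ in the added systems throughout, and in the original systems on the exceptional set. That set changes both estimates by at most $C/n$. The gap is at least $cn^{1/2-1/\nu}-C/n$, which proves the last assertion. ∎

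## VI. PROOF OF THE MAIN RESULT

The proof uses one property of the dynamics: control values can be rearranged in time at a cost governed by their displacement. Steps 1–5 prove a rounding theorem for rearrangements, and Step 6 returns to the control systems. Steps 3 and 4 are a variational form of the partial coloring method of discrepancy theory [17]. Step 5 uses the binary rounding of [18].

Fix a positive integer $T$ and let $\mathbb T=\{0,1/T,\dots,1-1/T\}$. No constant will depend on $T$. For functions on $\mathbb T$, the inner product $\langle\cdot,\cdot\rangle$ and the norm $\|\cdot\|_1$ refer to the uniform probability. A *price* is a map $r:\mathbb T\to[-1,1]^m$.

For a doubly stochastic matrix $\pi$ on $\mathbb T$, put
$$(\pi\gamma)(t)=\sum_s\pi(t,s)\gamma(s),\qquad d(\pi)=\frac1T\sum_{t,s}\pi(t,s)|t-s|^\alpha.$$
A *value function* is a function of the price of the form
$$\Phi(r)=\ell+\min_\pi\{d(\pi)+\langle r,\pi\gamma\rangle\},$$
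where $\ell\in\mathbb R$ and $\gamma:\mathbb T\to\mathbb R^m$ satisfies $|\gamma|\le1$. It is concave and continuous, with oscillation at most $2\sqrt m$.

For a partition $\mathcal P$ of $\mathbb T$, define the average
$$\mathbb A_{\mathcal P}F=\frac1T\sum_{S\in\mathcal P}\frac1{|S|}\sum_{t,t'\in S}F(t,t'),$$
and write $\Delta a=a(t)-a(t')$. If $a$ has mean zero on every cell, then
$$\langle r,a\rangle=\tfrac12\mathbb A_{\mathcal P}(\Delta r\cdot\Delta a).\tag{9}$$

**Step 1: Estimates for one value function.** Fix a price $\bar r$. Let $\sigma$ and $\beta$ be given by Proposition 3.2 for the minimum defining $\Phi(\bar r)$. Put $h=\gamma\circ\sigma$ and
$$B(r)=\Phi(\bar r)+\langle r-\bar r,h\rangle-\Phi(r)\in[0,4\sqrt m].$$
For every partition $\mathcal P$ and price $r$,
$$\mathbb A_{\mathcal P}\big(\Delta r\cdot\Delta h-2|t-t'|^\alpha\big)^+\le2B(r).\tag{10}$$

To see this, let $E$ be the symmetric set of pairs in a common cell at which the bracket is positive. Give each such pair in a cell $S$ the weight $1/|S|$, and fill the diagonal to get a symmetric stochastic matrix $M$. The matrix $\pi(t,\sigma(t'))=M(t,t')$ satisfies
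$$d(\pi)\le d(\sigma)+\mathbb A_{\mathcal P}(1_E|t-t'|^\alpha),\qquad\langle r,\pi\gamma\rangle=\langle r,h\rangle-\tfrac12\mathbb A_{\mathcal P}(1_E\,\Delta r\cdot\Delta h).$$
Using it in the definition of $\Phi(r)$ gives (10).

Next, for an interval $I$ with left endpoint $t_I$, set
$$\psi_I(y)=\min_{s\in\mathbb T}\{|t_I-s|^\alpha+y\cdot\gamma(s)-\beta(s)\},\qquad y\in\mathbb R^m.$$
This function is concave and 1-Lipschitz. Replacing $t_I$ by $t\in I\cap\mathbb T$ changes each term by at most $|I|^\alpha$. The minimizing property of $\sigma(t)$ therefore gives
$$\psi_I(y)\le\psi_I(\bar r(t))+(y-\bar r(t))\cdot h(t)+2|I|^\alpha.\tag{11}$$

A *cube* will mean a half-open dyadic subcube of $[-2,2)^m$. For a cube $Q$ of side $\delta$ and center $y_Q$, let
$$\omega(I,Q)=\sum_{v\in\{\pm2\delta\}^m}\big[2\psi_I(y_Q)-\psi_I(y_Q+v)-\psi_I(y_Q-v)\big].$$
Each bracket is nonnegative. With $A=2^{m+4}\sqrt m$,
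$$\omega(I,Q)\le A\delta/4,\qquad\sum_{Q\text{ of side }\delta}\omega(I,Q)\le C\delta^{2-m}.\tag{12}$$
The first bound follows from the Lipschitz property. For the second, fix $v$ and split the centers into at most $C\delta^{1-m}$ progressions with step $v$. Along each one the brackets telescope to at most $2|v|$.

Finally, if $t,t'\in I\cap\mathbb T$ and $\bar r(t),\bar r(t')\in Q$, then
$$|\Delta\bar r\cdot\Delta h|\le4|I|^\alpha+2\omega(I,Q).\tag{13}$$
Indeed, let $a$ be a supergradient of $\psi_I$ at $y_Q$. The function $\psi_I(y_Q)+a\cdot(y-y_Q)-\psi_I(y)$ is convex and nonnegative. It is at most $\omega(I,Q)$ at the vertices of $y_Q+[-2\delta,2\delta]^m$, and hence throughout that set. Taking $y=\bar r(t)\pm\Delta\bar r$ in (11) gives
$$|\Delta\bar r\cdot(h(t)-a)|\le2|I|^\alpha+\omega(I,Q).$$
The same holds at $t'$, and (13) follows.

**Step 2: Common partitions.** Consider value functions $\Phi_1,\dots,\Phi_{2n}$. Define $h_j,B_j,\omega_j$ as above, at the same price $\bar r$.

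**Lemma 6.1:** *Let $\Lambda\ge0$ be an integer and $\epsilon=2^{-\alpha\Lambda}$. There are partitions $\mathcal P_0,\dots,\mathcal P_\Lambda$ of $\mathbb T$, with at most $C_0(\Lambda+1)^2\epsilon^{-\bar\nu}$ cells in all, and functions $\chi_{jk}:\mathbb T\to\{-1,0,1\}$ with the following properties. Each $\chi_{jk}$ is constant on the cells of $\mathcal P_k$, and $\sum_k\chi_{jk}=1$. For $t,t'$ in one cell of $\mathcal P_k$,*
$$\sum_j\chi_{jk}(t)^2\big(|t-t'|^\alpha+|\Delta\bar r\cdot\Delta h_j|\big)^2\le Cn\epsilon^2.\tag{14}$$

*Proof.* For $0\le k\le\Lambda$, put $\eta=\eta_k=2^{-\alpha k}$. Let $I\subset[0,1)$ be a half-open dyadic interval of length $2^{-k}$. Call $j$ *rough* on $(I,Q)$ if $\omega_j(I,Q)>A\eta$.

Starting from $[-2,2)^m$, subdivide a cube whenever more than $2n\epsilon^2/\eta^2$ indices are rough on it. By (12), roughness requires $\delta>4\eta$. So the procedure stops, and the subdivided cubes have at most $\Lambda$ different sides.

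By (12) again, the number of subdivided cubes of side $\delta$ is at most
$$C\min\{\delta^{-m},\ \delta^{2-m}\eta/\epsilon^2\}.$$
For $m=1$, the geometric mean bounds this by $C\eta^{1/2}/\epsilon$. For $m\ge2$, it is at most $C\eta^{3-m}/\epsilon^2$. Multiply by the number $\eta^{-1/\alpha}$ of intervals. The resulting power of $\eta$ is nonpositive and $\eta\ge\epsilon$, so the product is at most $C\epsilon^{-\bar\nu}$. Level $k$ thus has at most $C(\Lambda+1)\epsilon^{-\bar\nu}$ pairs $(I,Q)$ with $Q$ terminal.

These pairs define a partition $\mathcal Q_k$ with cells $\{t\in I\cap\mathbb T:\bar r(t)\in Q\}$. For $k<\Lambda$, let $\mathcal P_k$ be the common refinement of $\mathcal Q_k$ and $\mathcal Q_{k+1}$. Let $\mathcal P_\Lambda=\mathcal Q_\Lambda$. Two intersecting dyadic cubes are nested. Hence, on an interval of level $k+1$, the refinement has no more cells than the two families of terminal cubes together. This proves the bound on the number of cells.

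Let $a_{jk}(t)=0$ if $j$ is rough on the terminal pair of level $k$ containing $(t,\bar r(t))$, and $a_{jk}(t)=1$ otherwise. By (12), $a_{j0}=1$. Put $a_{j,\Lambda+1}=0$ and $\chi_{jk}=a_{jk}-a_{j,k+1}$. These functions sum to $1$ over $k$.

Suppose that $k<\Lambda$ and $\chi_{jk}\ne0$ on a cell. Then $j$ is rough at exactly one of the levels $k,k+1$. At the other level, (13) bounds the bracket in (14) by $C\eta_k$. By the stopping rule, there are at most $Cn\epsilon^2/\eta_k^2$ such indices. This gives (14). For $k=\Lambda$, only indices that are not rough contribute, each at most $C\epsilon^2$. ∎

**Step 3: A bound on quadratic growth.** Let $\mathcal W_n$ be the class of functions on $[-1,1]^n$ of the form
$$W(s)=\max_r\Big\{\Psi(r)+\sum_{i=1}^n\big[(1+s_i)\Phi_i(r)+(1-s_i)\Phi_{n+i}(r)\big]\Big\}.$$
Here $r$ ranges over prices, $\Psi$ is concave and continuous, and the $\Phi_j$ are value functions.

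**Lemma 6.2:** *If $W\in\mathcal W_n$ and $W(s)\ge W(0)+q\cdot s+\mu|s|^2$ on $[-1,1]^n$, then*
$$\mu\le Cn^{-1/2-1/\bar\nu}\log^5(n+2).$$

*Proof.* Put $\mathcal L=\Psi+\sum_j\Phi_j$ and $z_i=\Phi_i-\Phi_{n+i}$, so that $W(s)=\max_r\{\mathcal L(r)+s\cdot z(r)\}$. The oscillation of $z_1$ is at most $4\sqrt m$, and hence
$$2\mu\le W(e_1)+W(-e_1)-2W(0)\le4\sqrt m.$$
We may therefore assume that $n$ is large and $\mu>0$.

Let $\lambda>0$, to be chosen, and put $\Theta=\lambda^2\mu n/4$. For $\xi\in\{\pm1\}^n$ and all $s\in[-1,1]^n$,
$$W(s)-(q+\lambda\mu\xi)\cdot s\ge W(0)-\Theta.$$
The expression maximized in $W$ is concave in $r$, because $1\pm s_i\ge0$. Proposition 3.1 gives a price $r_\xi$ with
$$\mathcal L(r_\xi)-|z(r_\xi)-q-\lambda\mu\xi|_1\ge W(0)-\Theta.$$
Since $\mathcal L\le W(0)$, it follows that
$$|z(r_\xi)-q-\lambda\mu\xi|_1\le\Theta,\qquad\mathcal L(r_\xi)\ge W(0)-\Theta.\tag{15}$$

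Let $\xi$ be uniform, and apply Steps 1 and 2 at the mean price $\bar r=\mathbb Er_\xi$. By concavity of $\Psi$,
$$\sum_j\mathbb EB_j(r_\xi)=\sum_j\big[\Phi_j(\bar r)-\mathbb E\Phi_j(r_\xi)\big]\le\mathcal L(\bar r)-\mathbb E\mathcal L(r_\xi)\le\Theta.\tag{16}$$
In Lemma 6.1, take the largest $\Lambda$ with $mC_0(\Lambda+1)^2\epsilon^{-\bar\nu}\le n/2$. Then
$$\Lambda+1\le C\log n,\qquad 1/n\le\epsilon\le Cn^{-1/\bar\nu}\log^2n.$$

Extend vectors $\zeta\in\mathbb R^n$ by $\zeta_{n+i}=-\zeta_i$. Consider those for which, for every $k$, the function $\sum_j\zeta_j\chi_{jk}h_j$ has mean zero on each cell of $\mathcal P_k$. They form a subspace of dimension at least $n/2$, which does not depend on $\xi$. Let $\Pi$ be the orthogonal projection onto it, and take $\zeta=\Pi\xi$. By (15) and Lemma 3.4,
$$\mathbb E\,\zeta\cdot z(r_\xi)\ge\lambda\mu n/2-4\Theta\sqrt{\log n}.\tag{17}$$

We now bound this expectation from above. Using $\mathbb E\zeta=0$, the definition of $B_j$, the identity $\sum_k\chi_{jk}=1$ and (9), we get
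$$\mathbb E\,\zeta\cdot z(r_\xi)=\frac12\sum_k\mathbb A_{\mathcal P_k}\mathbb E\sum_j\zeta_jv_j-\mathbb E\sum_j\zeta_jB_j(r_\xi),\tag{18}$$
where $v_j=\chi_{jk}(t)\,\Delta r_\xi\cdot\Delta h_j$. By Lemma 3.4 and (16), the last term has absolute value at most $C(\Theta\sqrt{\log n}+1/n)$.

Fix $k$ and a pair $t,t'$ in one cell. As $\xi$ varies, $v=(v_j)$ stays in a fixed subspace of $\mathbb R^{2n}$ of dimension at most $m$. Let $P$ be the orthogonal projection onto it, and put $a_j=|Pe_j|$. Then $a_j\le1$, $\sum a_j^2\le m$, and
$$\sum_j\zeta_jv_j=\sum_j(P\zeta)_jv_j.$$
Each $(P\zeta)_j$ is a linear form in $\xi$ of norm at most $\sqrt2a_j$, and $|v_j|\le4\sqrt m$. Lemma 3.4 yields
$$\mathbb E\Big|\sum_j\zeta_jv_j\Big|\le C\sqrt{\log n}\sum_ja_j\mathbb E|v_j|+C/n.$$

Apply the inequality $|y|\le2(y-2\theta)^++4\theta-y$ with $y=\Delta r_\xi\cdot\Delta h_j$ and $\theta=|t-t'|^\alpha$. Since $\mathbb E\Delta r_\xi=\Delta\bar r$, Cauchy–Schwarz and (14) give
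$$\sum_ja_j\mathbb E|v_j|\le C\epsilon\sqrt n+2\sum_j\mathbb E\big(\Delta r_\xi\cdot\Delta h_j-2|t-t'|^\alpha\big)^+.$$
By (10) and (16), the $\mathbb A_{\mathcal P_k}$-average of the right side is at most $C\epsilon\sqrt n+4\Theta$.

Summing over $k$ and comparing (17) with (18), we obtain
$$\lambda\mu n\le C_1(\log n)^{3/2}\big(\epsilon\sqrt n+\lambda^2\mu n\big),$$
with $C_1$ independent of $\lambda$. Choose $\lambda=(2C_1)^{-1}(\log n)^{-3/2}$. Then $\mu\le C\epsilon n^{-1/2}\log^3n$, as required. ∎

**Step 4: Choice of signs.**

**Lemma 6.3:** *For every $W\in\mathcal W_n$ there is $s\in\{\pm1\}^n$ with $W(s)\le W(0)+CR(n)$.*

*Proof.* The function $\varphi(x)=(x+e^{10})^{-1/2-1/\bar\nu}\log^5(x+e^{10})$ decreases on $[0,\infty)$, and Lemma 6.2 gives $\mu\le C_2\varphi(n)$. Put
$$F(x)=31C_2\int_0^x\varphi(y/5)\,dy,\qquad Y(s)=\sum_i\sqrt{1-s_i^2}.$$
Let $s^*$ minimize $W+F\circ Y$ on $[-1,1]^n$. Then
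$$W(s^*)\le W(0)+F(n)\le W(0)+CR(n).$$
It remains to show that $s^*$ is a vertex. Since $F$ is concave, $s^*$ also minimizes $W+aY$, where $a=31C_2\varphi(Y(s^*)/5)$.

Suppose that $s^*$ is not a vertex. For $\theta=1/2,1/4,\dots$, let
$$I_\theta=\{i:\theta<1-|s_i^*|\le2\theta\}.$$
Each member of $I_\theta$ contributes at most $2\sqrt\theta$ to $Y(s^*)$. Fix a class $I_\theta$ of largest size $n'\ge1$. Summing the geometric series gives $Y(s^*)\le5n'$.

For $y\in[-1,1]^{I_\theta}$, extended by zero, put $\widetilde W(y)=\theta^{-1}W(s^*+\theta y)$. This function lies in $\mathcal W_{n'}$: since $(1\pm s_i^*)/\theta\ge1$ on $I_\theta$, all surplus terms can be put into $\Psi$.

For $i\in I_\theta$, the second derivative of $\sqrt{1-s^2}$ on $[s_i^*-\theta,s_i^*+\theta]$ is at most $-(6\theta)^{-3/2}$. By minimality of $s^*$, the function $\widetilde W$ satisfies the hypothesis of Lemma 6.2 with
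$$\mu=\tfrac12\,6^{-3/2}\,a\,\theta^{-1/2}\ge a/30.$$
Thus $a\le30C_2\varphi(n')\le30C_2\varphi(Y(s^*)/5)$, contradicting the definition of $a$. ∎

**Step 5: Rounding arbitrary mixtures.** Let $S_1,\dots,S_N$ be disjoint finite index sets, with value functions $\Phi_j$ determined by data $(\ell_j,\gamma_j)$. Let the dyadic rational weights $w_j^0$ form a probability vector on each $S_i$, and put $\Gamma=\sum_jw_j^0\gamma_j$. We claim that there are indices $j(i)\in S_i$ and doubly stochastic matrices $\pi_i$ with
$$\sum_i\big[\ell_{j(i)}+d(\pi_i)\big]+\Big\|\sum_i\pi_i\gamma_{j(i)}-\Gamma\Big\|_1\le\sum_jw_j^0\ell_j+CR(N).\tag{19}$$

Set $V(w)=\max_r\{\sum_jw_j\Phi_j(r)-\langle r,\Gamma\rangle\}$. Taking $\pi$ to be the identity shows that $V(w^0)\le\sum_jw_j^0\ell_j$.

Suppose that all weights are multiples of $2^{-k}$, with $k\ge1$. Each $S_i$ contains an even number of odd multiples, and at most $2^k$ of them. Pair them within each $S_i$, obtaining $n\le2^kN$ pairs. In the $p$th pair, transfer weight $2^{-k}s_p$ from one member to the other.

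As a function of $s$, the resulting value of $2^kV$ belongs to $\mathcal W_n$. By Lemma 6.3, we can make all weights multiples of $2^{1-k}$ while increasing $V$ by at most
$$C2^{-k}R(2^kN)\le C2^{-k/2}(k+1)^6R(N).$$
These bounds are summable in $k$. Repeating down to $k=1$ leaves a point mass on each $S_i$. Proposition 3.1, applied to $r$ and $(\pi_i)$ in the final value of $V$, gives (19).

**Step 6: Return to the control systems.** A point $(J_0,G_0)\in\operatorname{co}\mathcal A$ is generated by a finite mixture of processes $(x^j,u^j)$, $j\in S_i$, for each system $i$.

Measurable controls are limits in measure of $U_i$-valued step functions on dyadic grids. By H1, H2 and Gronwall's inequality, the corresponding costs converge and the outputs converge in $L^1$. We may therefore change $J_0$ and $G_0$ by at most $1$ and assume that:

- the weights $w_j^0$ are dyadic rationals;
- every $u^j$ is constant on each interval $[t,t+1/T)$, $t\in\mathbb T$;
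- $NT^{-\alpha}\le1$.

For $j\in S_i$, put
$$\gamma_j(t)=\frac{g_i(t,x^j(t),u^j(t))}L,\qquad\ell_j=\frac{l_i(x^j(0),x^j(1))}{C_3K},$$
where $C_3$ is fixed below. Apply Step 5, and denote the selected data by $x_i,u_i,\gamma_i,\pi_i$.

For each $t\in\mathbb T$, apply Lemma 3.3 to the laws $\pi_i(t,\cdot)$ and the maps $\gamma_i$. Realize the resulting joint law by step functions on $[t,t+1/T)$. This defines maps $\sigma_i:[0,1)\to\mathbb T$. Since $\pi_i$ is doubly stochastic, $\sigma_i$ takes each value on a set of measure $1/T$. Also,
$$\int_0^1|\tau-\sigma_i(\tau)|^\alpha d\tau\le d_i:=d(\pi_i)+T^{-\alpha},$$
$$\Big|\sum_i\gamma_i(\sigma_i(\tau))-\sum_i(\pi_i\gamma_i)(t)\Big|\le2m\quad\text{for }\tau\in[t,t+1/T).\tag{20}$$

Let $\tilde u_i=u_i\circ\sigma_i$, and let $\tilde x_i$ be its trajectory from $x_i(0)$. We estimate the change for one system, dropping the index $i$. Put $v(\tau)=f(\tau,x(\tau),u(\tau))$ and
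$$E(t)=\int_0^t\big[v(\sigma(\tau))-v(\tau)\big]\,d\tau.$$
Because $\sigma$ is uniformly distributed on $\mathbb T$, the integral $\int_0^11_{\{\sigma(\tau)\le t\}}v(\sigma(\tau))\,d\tau$ is a Riemann sum within $CT^{-\alpha}$ of $\int_0^tv\,d\tau$. Hence
$$|E(t)|\le L\int_0^1\big|1_{\{\tau\le t\}}-1_{\{\sigma(\tau)\le t\}}\big|\,d\tau+CT^{-\alpha}.$$
The integral vanishes at $t=1$, and its integral over $t$ is $\int|\tau-\sigma(\tau)|\,d\tau\le d$. Thus $|E(1)|+\|E\|_1\le Cd$.

For $\phi=f$ or $\phi=g$, and $\sigma=\sigma(\tau)$, H2 gives
$$|\phi(\tau,\tilde x(\tau),\tilde u(\tau))-\phi(\sigma,x(\sigma),u(\sigma))|\le L|\tilde x(\tau)-x(\tau)|+C|\tau-\sigma|^\alpha.\tag{21}$$
So $y=\tilde x-x-E$ satisfies $y(0)=0$ and
$$|\dot y|\le L|y|+L|E|+C|\tau-\sigma|^\alpha.$$
Gronwall's inequality gives $|y|\le Cd$. Using (21) again, with $\phi=g$,
$$|\tilde x(1)-x(1)|+\|g(\cdot,\tilde x,\tilde u)-L\gamma\circ\sigma\|_1\le Cd.$$

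The step function with values $L\Gamma(t)$ differs from $G_0$ by at most $CNT^{-\alpha}\le C$. Summing over $i$ and using (20), we find that the process $(\tilde x,\tilde u)$ satisfies
$$J+K\|G-G_0\|_1\le\sum_il_i(x_i(0),x_i(1))+C_3K\Big(\sum_id(\pi_i)+\Big\|\sum_i\pi_i\gamma_i-\Gamma\Big\|_1+1\Big).$$
Here $C_3$ depends only on $m$ and $L$, and not on the numbers $\ell_j$, so it can be used in their definition. By (19), the right side is at most $J_0+CKR(N)$. This is (3). ∎
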